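# Model Reference Control from Noisy State Measurements: Nearly Square-Root Regret for Smooth Controllable Stochastic Plants on a Compact Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reference tracking for an unknown nonlinear plant whose measurements are noisy during both learning and operation. The plant is in Brunovsky form on a compact box and is controllable. Its transition density, a function of $d$ variables, has $s>d$ bounded derivatives. The sensor law is known. We show that if the optimal filter forgets its initial condition, then a controller learning along one trajectory attains regret $O(T^{1/2+d/(s+d)+\epsilon})$ for bounded measurement costs. The benchmark is the best causal controller that knows the plant. The forgetting condition always holds when the state is measured in additive noise with a density, and the bound then also holds for the squared tracking error. Examples show that the exponent $1/2$ cannot be lowered in general and that randomness in the plant cannot be dispensed with. The constants are not explicit, and the controller is not computationally efficient.

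## I. Introduction

A direct way to make an unknown plant follow a reference model is to learn its inverse model, which returns the input that produces a desired transition. Kim, Chang, and Shim [1] showed that a uniformly accurate inverse model yields accurate tracking, and they estimated it by Gaussian process regression. Their guarantees, like those of the later work [2], require noise-free measurements. For noisy states, [1] proposes a modified covariance and supports it by simulation.

Measurement noise is a serious obstacle to this approach. A function with finitely many derivatives can be recovered from regressors in Gaussian noise only at a logarithmic rate [3]. Moreover, the inverse model is no longer the ideal controller, since past measurements now carry information about the state. We therefore ask how fast one can approach the *best performance that the sensor allows*, without first identifying the plant.

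Regret bounds of this kind are available for linear plants [4], and for nonlinear plants whose state is measured exactly [5], [6]. With a hidden state, square-root regret is known in episodic problems under quantitative observability conditions [7], [8]. Along a single trajectory, [9] obtains regret of order $T^{2/3}$, and [10] obtains $\widetilde O(\sqrt T)$ with a known sensor. Both require finitely many states, a positive lower bound on every transition probability, and a sensor matrix with a bounded left inverse. A plant with small input noise and additive sensor noise has none of these properties. Filter stability has also been used to learn finite-memory controllers [11], [12], at a cost exponential in the memory length.

In this paper, we consider controllable plants in Brunovsky form on a compact box, with a known sensor and a known initial law. Their transition densities have $s>d$ bounded derivatives in $d$ variables. Under a detectability condition, we prove regret
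$$O\big(T^{\frac12+\frac{d}{s+d}+\epsilon}\big)$$
for bounded measurement costs and a given horizon $T$. The exponent depends neither on the sensor nor on how fast the filter forgets. No resets, stabilizing controller, or mixing under arbitrary inputs are needed. For additive state noise with any density, detectability is automatic and the bound covers the squared tracking error. For infinitely smooth classes, the exponent is arbitrarily close to $1/2$.

Unlike [1], we learn online, measure performance in expectation, and assume some randomness in the plant. An arbitrarily small smooth input noise suffices, and the benchmark is subject to the same noise.

The controller follows the optimistic maximum likelihood principle of [7], [8]. The main new step is to replace the nonlinear filter, in the analysis, by a stable *linear* observer on signed measures. Its residual bounds the regret, is controlled by the likelihood, and is nearly linear in few features of the unknown plant.

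Section II describes the problem and verifies detectability. Section III constructs the controller and proves the regret bound. Section IV gives examples, and Section V concludes.

*Notation:* For a signed measure $\mu$, $\|\mu\|$ is its total variation norm and $\langle\psi,\mu\rangle=\int\psi\,d\mu$. A *law* is a probability measure. The letter $C$ denotes constants that may depend on the plant class, the sensor, and $\epsilon$. They do not depend on $T$, the true plant, the initial law, or the costs. We take $T$ large, since smaller values are absorbed into $C$.

## II. System Description and Detectability from Noisy Measurements

Let $\mathcal Z=[0,1]^m$, $\mathcal X=\mathcal Z^r$, and $\mathcal U=[-1,1]^m$, and let $\lambda$ be Lebesgue measure on $\mathcal X$. Consider the system
$$
\begin{aligned}
x(t+1)&=[x_2(t);\dots;x_r(t);z(t)], & z(t)&\sim p(\cdot\,|\,x(t),u(t)),\\
y(t)&\sim o(\cdot\,|\,x(t)),
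\end{aligned}\tag{1}
$$
with state $x=[x_1;\dots;x_r]\in\mathcal X$ and input $u\in\mathcal U$. The density $p$ on $\mathcal Z$ is an unknown member of a known class $\mathcal P$, and it is a function of $d=m(r+2)$ variables. The sensor $o$ is a known Borel density with respect to a $\sigma$-finite measure $dy$ on a Euclidean space. The law of $x(0)$ is known.

A *controller* $\kappa$ chooses $u(t)$ as a Borel function of $y(0),\dots,y(t)$. Let $x_R(t)\in\mathcal X$ be a given solution of a reference model $x_R(t+1)=f_R(x_R(t),t)$, and let $Hx$ stand for either $x$ or $x_1$. Our goal is to minimize
$$J_T(\kappa,p)=\mathbb E\sum_{t=0}^{T-1}\|H(x(t)-x_R(t))\|^2.\tag{2}$$
We first treat costs of the form
$$J_T(\kappa,p)=\mathbb E\sum_{t=0}^{T-1}\ell_t(y(t)),\qquad 0\le \ell_t\le1,\tag{3}$$
with known Borel functions $\ell_t$. In both cases, the regret is
$$\mathrm{Reg}_T(\kappa,p)=J_T(\kappa,p)-\inf_{\kappa'}J_T(\kappa',p).$$
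The *filter* $\pi(t)$ is the conditional law of $x(t)$ given $y(0),\dots,y(t-1)$.

**Assumption 1.** For an integer $s>d$, all partial derivatives of order at most $s$ of every $g\in\mathcal P$ are continuous and bounded by $L$. The map $x\mapsto o(\cdot|x)$ is continuous from $\mathcal X$ into $L^1(dy)$.

**Assumption 2.** The following hold.

(a) *Controllability.* There are $\tau\ge r$ and $\varepsilon_0>0$ such that, for all $g\in\mathcal P$ and $x,x'\in\mathcal X$, some input sequence makes the $\tau$-step transition density from $x$ to $x'$ at least $\varepsilon_0$.

(b) *Detectability.* There is $k$ such that every $g\in\mathcal P$ admits a measurable map $\Phi^g$ from $k$ measurements and $k$ inputs to laws on $\mathcal X$ for which, under $g$,
$$\mathbb E\,\|\pi(k)-\Phi^g(y(0),u(0),\dots,y(k-1),u(k-1))\|\le 1/100$$
for every initial law and every controller.

**Example 1.** Take a deterministic plant $x^+=[x_2;\dots;x_r;F(x,u)]$ with a smooth inverse model $c$, as in [1]. That is, $F(x,\cdot)$ is a diffeomorphism with inverse $c(x,\cdot)$. Suppose the applied input is $u+v$, where the unmeasured noise $v$ has a smooth, compactly supported density $\varphi$. Then
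$$p(z|x,u)=\varphi(c(x,z)-u)\,\Big|\det\frac{\partial c}{\partial z}(x,z)\Big|.$$
For angular coordinates, taken modulo one, this expression is summed over $z+\mathbb Z^m$. The density is smooth however small the support of $\varphi$ is. $\square$

We collect some facts about filters. Let $P^g_u$ be the transition kernel of (1) with $p=g$, and put
$$K^g_{y,u}\mu=\int o(y|x)P^g_u(x,\cdot)\,\mu(dx).$$
Given a controller and a string $\mathbf y$ of measurements, let $K^g_{\mathbf y}$ be the corresponding product of these operators. For a law $\mu$, the mass of $K^g_{\mathbf y}\mu$ is the density of $\mathbf y$, and its normalization is the filter. For signed $\mu$,
$$\int\|K^g_{\mathbf y}\mu\|\,d\mathbf y\le\|\mu\|.\tag{4}$$
Define $N_{\mathbf y}\mu=\mu-\mu(\mathcal X)\Phi^g$, so that $\|N_{\mathbf y}\|\le2$. By the Jordan decomposition, Assumption 2(b) is equivalent to
$$\int\|N_{\mathbf y}K^g_{\mathbf y}\mu\|\,d\mathbf y\le\|\mu\|/100\tag{5}$$
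for strings of length $k$.

Next, run two filters $\pi,\pi'$ of one plant on the same data. Let $\mathbb E'$ denote expectation when the initial law is $\pi'(0)$. Nonnegative measures $\mu,\mu'$ of masses $a,a'$ satisfy $a'\|\mu/a-\mu'/a'\|\le2\|\mu-\mu'\|$. Hence (4) gives
$$\mathbb E'\|\pi(t)-\pi'(t)\|\le2\|\pi(0)-\pi'(0)\|.\tag{6}$$
If $\pi'(0)\le\Lambda\pi(0)$, the relative entropy of the two measurement laws is at most $\log\Lambda$. By the chain rule and Pinsker's inequality, one of any $J$ consecutive time windows then satisfies
$$\mathbb E'\Delta\le\sqrt{2\log\Lambda/J}.\tag{7}$$
Here $\Delta$ is the $L^1$ distance between the two conditional densities of the measurements in that window, given the past.

**Lemma 1.** Under Assumption 1, for every $\eta>0$ there is a finite continuous partition of unity $\{\psi_a\}$ on $\mathcal X$ such that the operator
$$\Pi\mu=\sum_a\frac{\langle\psi_a,\mu\rangle}{\langle\psi_a,\lambda\rangle}\,\psi_a\lambda$$
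satisfies $\mathbb E\|\pi(t)-\Pi\pi(t)\|\le\eta$ for all $t\ge r$, plants in $\mathcal P$, initial laws, and controllers. Also, $\Pi$ maps laws to laws bounded by $M\lambda$, for some $M\ge1$.

*Proof.* By conditioning and linearity, it suffices to bound $\int\|(I-\Pi)K^g_{\mathbf y}\mu\|\,d\mathbf y$ for a point mass $\mu$ and strings of length $r$. The density of $K^g_{\mathbf y}\mu$ at $x$ is
$$G(\mathbf y,x)=\prod_{t=0}^{r-1}o(y(t)|x(t))\,g(x_{t+1}|x(t),u(t)).$$
Here each $x(t)$ consists of blocks of $x(0)$ and of $x$, and $u(t)$ depends only on $\mathbf y$. By Assumption 1, $\int|G(\mathbf y,x)-G(\mathbf y,x')|\,d\mathbf y\le\eta$ whenever $\|x-x'\|$ is below a uniform threshold. Choose the $\psi_a$ with supports of smaller diameter than this threshold.

The kernel $\Pi(x,x')$ is symmetric and integrates to one. Thus the quantity in question is at most
$$\iint\Pi(x,x')\int|G(\mathbf y,x)-G(\mathbf y,x')|\,d\mathbf y\,dx\,dx'\le\eta .$$
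Finally, take $M=\max_a\langle\psi_a,\lambda\rangle^{-1}$. $\blacksquare$

The next theorem verifies detectability. Part (a) is a uniform, controlled version of the principle that observability implies filter stability [13], [14]. Part (b) is the classical mixing argument [15].

**Theorem 1.** Under Assumption 1, Assumption 2(b) holds in each of the following cases.

(a) The sensor depends only on $Hx$, and different laws of $Hx$ give different laws of $y$. This includes $y=Hx+w$ for independent noise $w$ with any density.

(b) The densities in $\mathcal P$ have a common lower bound $\varepsilon>0$, and the sensor depends only on $x_1$. For $r=1$, this is no restriction on the sensor.

*Proof.* Consider first additive noise. Translation is continuous in $L^1$, so the sensor meets Assumption 1. The characteristic function of $w$ does not vanish near zero, and that of $Hx$ is entire. Hence the law of $y$ determines the law of $Hx$.

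(a) By the Hahn–Banach theorem, the functions $\int\phi(y)o(y|x)\,dy$ with bounded $\phi$ are dense among continuous functions of $Hx$. If $Hx=x_1$, the next $r$ measurements observe the $r$ blocks of $x$ independently, whatever the inputs are. In both cases, therefore, every continuous function of $x$ is a uniform limit of input-independent conditional means of bounded functions of the next $r$ measurements.

Let $\eta=10^{-3}$. Take $\Pi,M$ from Lemma 1 with accuracy $\eta$, and take $\Pi'$ with accuracy $\eta/M$. Approximating the functions $\psi_a$ that define $\Pi'$, we find $\Gamma$ such that all laws $\pi,\pi'$ satisfy
$$\|\Pi'(\pi-\pi')\|\le\eta+\Gamma\Delta,$$
where $\Delta$ refers to the next $r$ measurements.

Let $\pi(0)=\lambda$ and $\pi'(0)\le M\lambda$. For a large constant $J$, (7) gives $t\in\{r,2r,\dots,Jr\}$ such that $\Gamma\,\mathbb E'\Delta\le\eta$ in the window starting at $t$. Since $\mathbb E'\le M\,\mathbb E$ on nonnegative variables, Lemma 1 bounds both $\mathbb E'\|(I-\Pi')\pi(t)\|$ and $\mathbb E'\|(I-\Pi')\pi'(t)\|$ by $\eta$. Hence $\mathbb E'\|\pi(t)-\pi'(t)\|\le4\eta$. By (6), this distance is at most $8\eta$ at time $Jr$.

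Now set $k=(J+1)r$, and let $\Phi^g$ be the filter started from $\lambda$ at time $r$, defined arbitrarily where its normalizer vanishes. Replace the true filter at time $r$ by its image under $\Pi$. By (4), this changes the left side of (5), for a law $\mu$, by at most $2\eta$. The total is at most $10\eta=1/100$.

(b) Let $k=Jr$. Given the data, $x(0),x(r),\dots,x(Jr)$ is a Markov chain. Its transition densities are proportional to $G_j(x,x')b_j(x')$, where $\varepsilon^r\le G_j\le L^r$ and $b_j$ depends neither on $x$ nor on the initial law. Each transition therefore contracts total variation by the factor $1-(\varepsilon/L)^r$. Take $J$ large, and let $\Phi^g$ be the final law of this chain started from a fixed point. $\blacksquare$

## III. Model Reference Control by Optimistic Likelihood

Assumptions 1 and 2 are in force throughout this section. The cost is (3), extended by $\ell_t=0$ for $t\ge T$. Put
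$$\xi=T^{-s/(s+d)},\qquad A=T\sqrt\xi,\qquad B=\lceil\xi^{-1/2}\rceil .$$

We use two classical facts about bounded subsets of $C^s$ on a $d$-dimensional box [16].

- They have $\xi$-nets in the supremum norm with log-cardinality at most $C\xi^{-d/s}$.
- Their members lie within $C2^{-sl}$ of the space $\mathcal V_l$ of polynomials of degree less than $2^l$ in each variable. Note that $\dim\mathcal V_l=2^{dl}$.

Fix a $\xi$-net $\mathcal G\subset\mathcal P$ with $\log|\mathcal G|\le C\xi^{-d/s}=C\xi T$.

The $\tau$-step densities are uniformly Lipschitz in the inputs. So there is a finite set $\mathcal U_0$, independent of $T$, on which Assumption 2(a) holds with $\varepsilon_0/2$. We restrict the inputs to a finite $T^{-2}$-net of $\mathcal U$ containing $\mathcal U_0$. Rounding the inputs of any controller changes the measurement law by at most $C/T$, so this restriction raises the optimal cost by at most $C$.

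Fix an everywhere positive density $o_0$. For $T^{-2}\le\xi'\le\xi$, the *model $g$ at level $\xi'$* has transition kernel and sensor
$$(1-2\xi')P^g_u+\xi'P^1+\xi'\lambda,\qquad (1-\xi')o+\xi'o_0,\tag{8}$$
where $P^1$ shifts the state and draws the new block uniformly. Its measurement densities are positive, and its filter dominates $\xi'\lambda$ after one step. Each of its steps differs from a step of $g$ by at most $6\xi'$ in total variation. Thus, for large $T$, every model satisfies (5) with $1/50$ in place of $1/100$. Every model also satisfies Lemma 1 with accuracy $1/10$, for a fixed pair $\Pi,M$.

For a model $g$, let $V^g_t(\pi)$ be the optimal cost from time $t$ on when $x(t)\sim\pi$. The input set is finite, so dynamic programming provides an optimal feedback that depends on time, the filter, and the current measurement. Put
$$\underline V^g_t=\inf_\pi V^g_t(\pi).$$
This is nonincreasing in $t$, because the costs are nonnegative.

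We can now define the controller $\hat\kappa$. It uses the members of $\mathcal G$ at level $\xi$. Time is divided into *windows* of $k$ steps and *epochs* of $B$ windows. Epoch $i$ starts at $t_i=iBk$, and there are at most $A+1$ epochs. Let $\mathcal L_i(g)$ be the likelihood of the measurements before $t_i$, and let $\beta=2\log(T|\mathcal G|)+6\xi T$. At time $t_i$, compute
$$
\mathcal G_i=\Big\{g\in\mathcal G:\mathcal L_i(g)\ge e^{-\beta}\max_{g'\in\mathcal G}\mathcal L_i(g')\Big\},\qquad
g_i\in\arg\min_{g\in\mathcal G_i}\big(\underline V^g_{t_i}-\underline V^g_{t_{i+1}}\big).\tag{9}
$$
During epoch $i$, apply the optimal feedback of $g_i$ to the filter of $g_i$.

The first lemma shows that a wrong initial belief costs little. For a given model, let $\alpha^\pi_t(x)$ be the expected cost from time $t$ on when $x(t)=x$ and the controller that is optimal for $\pi$ is used. Then $\langle\alpha_t^\pi,\pi'\rangle\ge V_t(\pi')$, with equality for $\pi'=\pi$.

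**Lemma 2.** There is $S\le C\log T$ such that every model satisfies $0\le\alpha^\pi_t(x)-\underline V_t\le S$ for all $t,\pi,x$.

*Proof.* The lower bound is immediate. Define the finite numbers
$$S_1=\sup_{t,\pi,x}\big(\alpha^\pi_t(x)-\underline V_t\big),\qquad S_2=\sup_{t,\pi}\big(V_t(\pi)-\underline V_t\big).$$
Both $\langle\alpha_t^\pi,\cdot\rangle$ and $V_t$ are Lipschitz on laws with constant $S_1/2$.

We first show that dominated filters merge. Let $\pi'(0)\le MT^2\pi(0)$. By (7), one of the first $C\log T$ windows has $\mathbb E'\Delta\le1/100$. At its end, detectability gives $\mathbb E'\|\pi'-\Phi\|\le1/50$ and $\mathbb E'\|\pi-\Phi\|\le1/50+\mathbb E'\Delta$. By (6), there is a common $\bar t\le C\log T$ such that
$$\mathbb E'\|\pi(\bar t)-\pi'(\bar t)\|\le1/10.\tag{10}$$

To bound $S_1$, suppose that $\pi'\le MT^2\pi$. Running the controller for $\bar t$ steps and using (10) gives
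$$\langle\alpha^\pi_t,\pi'\rangle\le\bar t+\mathbb E'V_{t+\bar t}(\pi(\bar t))+S_1/20\le\bar t+\underline V_t+S_2+S_1/20.$$
For arbitrary $x$ and $\pi$, first run $r$ steps. The controller's filter then dominates $T^{-2}\lambda$. The true filter is within $1/10$, on average, of a law bounded by $M\lambda$. Therefore
$$S_1\le r+\bar t+S_2+S_1/10.\tag{11}$$

To bound $S_2$, fix $t$ and $\pi$. Let $\mu$ be the law of $x(t+\tau)$ averaged over all input sequences in $\mathcal U_0^\tau$. By controllability, $\mu\ge\varepsilon_1\lambda$ for a constant $\varepsilon_1>0$. Follow each sequence by the optimal controller for $\mu$ and average. This shows that $V_t(\pi)\le\tau+V_{t+\tau}(\mu)$.

Next, start from a law whose value is at most $\underline V_t+1$, control optimally for $\tau$ steps, and apply $\Pi$ to the filter. Some outcome gives a law $\pi^*\le M\lambda$ with
$$V_{t+\tau}(\pi^*)\le\underline V_t+1+S_1/20.$$
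Put $\theta=\varepsilon_1/M$, so that $\mu\ge\theta\pi^*$. Starting from $\mu$, use the optimal controller for $\pi^*$ during $\bar t$ steps, and then switch to the optimal controller for the actual filter. The measurement law is a mixture in which the law generated by $\pi^*$ has weight $\theta$. On that component (10) applies, and so
$$V_{t+\tau}(\mu)\le\bar t+(1-\theta)(\underline V_t+S_2)+\theta\big(\underline V_t+1+S_1/10\big).$$
Hence $S_2\le(\tau+\bar t)/\theta+1+S_1/10$. Together with (11), this gives $S_1\le C\log T$. $\blacksquare$

From here to the end of the proof of Theorem 2, we take the true system to be $p$ at level $T^{-2}$. This changes the cost of every controller by at most $C$. Choose $g^*\in\mathcal G$ with $\|g^*-p\|_\infty\le\xi$.

Let $\mathbf y_j$ be the measurements in window $j$ under $\hat\kappa$. Let $q_j$ and $q^g_j$ be their conditional densities given the past, under the true system and under $g\in\mathcal G$. Write $\mathbb E_i$ for expectation given the measurements before $t_i$, and define
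$$\Delta_j(g)=\|q^g_j-q_j\|_{L^1},\qquad \mathcal D_i(g)=\mathbb E_i\sum_{j\in\text{epoch }i}\Delta_j(g).$$
The following is a standard likelihood argument; compare [7].

**Lemma 3.** With probability at least $1-2/T$, for all $i$ we have $g^*\in\mathcal G_i$ and
$$\sum_{i'<i}\mathcal D_{i'}(g)\le CA\qquad\text{for all }g\in\mathcal G_i.$$

*Proof.* Let $Z^g_J=\prod_{j<J}(q^g_j/q_j)(\mathbf y_j)$ and $\gamma=1/(T|\mathcal G|)$. Since $\int\sqrt{q^g_jq_j}\le e^{-\Delta_j(g)^2/8}$, the process $\sqrt{Z^g_J}\exp(\sum_{j<J}\Delta_j(g)^2/8)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$,
$$\sum_{j<J}\Delta_j(g)^2\le4\log(1/Z^g_J)+8\log(1/\gamma)\qquad\text{for all }g,J.\tag{12}$$
In particular, $Z^g_J\le\gamma^{-2}$.

Since $\xi\ge1/T$, we have $(1-2\xi)g^*+\xi\ge(1-2\xi)p+T^{-2}$. By (8), each step of the model $g^*$ therefore dominates $1-3\xi$ times the true step. Thus $Z^{g^*}_J\ge e^{-6\xi T}$ up to time $T$, and $g^*\in\mathcal G_i$.

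Every $g\in\mathcal G_i$ now has $Z^g_{iB}\ge e^{-2\beta}$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_{j<iB}\Delta_j(g)\le\sqrt{12\beta T}\le CA.$$

Finally, the sum $X_i$ of $\Delta_j(g)$ over epoch $i$ lies in $[0,2B]$, so $\mathbb E_ie^{-X_i/(2B)}\le e^{-\mathcal D_i(g)/(4B)}$. A second use of Ville's inequality shows that, with probability at least $1-1/T$,
$$\sum_{i'<i}\mathcal D_{i'}(g)\le2\sum_{i'<i}X_{i'}+4B\log(1/\gamma)\qquad\text{for all }g,i.$$
The last term is at most $CA$. $\blacksquare$

We now construct the observer, which is used only in the analysis. Fix $\delta\in(0,1)$. Taking differences of successive polynomial approximations, we find $C_0\ge1$, independent of $l_0$, with the following property. Whenever $g,\bar g\in\mathcal P$ and $\|g-\bar g\|_\infty\le2^{-sl_0}$,
$$g=\bar g+\sum_{l\ge l_0}h_l,\qquad h_l\in\mathcal V_l,\qquad\|h_l\|_\infty\le C_02^{-sl}.\tag{13}$$
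Choose $l_0$ so large that
$$\vartheta:=C_0\sum_{l\ge l_0}2^{-\delta l}\qquad\text{satisfies}\qquad(1+\vartheta)^k\le9/8.\tag{14}$$
Partition $\mathcal P$ into *cells* of diameter at most $2^{-sl_0}$, and pick a center $\bar g$ in each. The number of cells is finite and independent of $T$.

Let $g\in\mathcal G$ lie in the cell of $\bar g$. Write $\Phi_j$ and $N_j$ for the law $\Phi^{\bar g}$ and its associated operator, evaluated on window $j$. These are shared by the whole cell. Put $L^g_j=K^g_{\mathbf y_j}/q_j(\mathbf y_j)$, where $K^g$ now refers to the model (8). For $\mu$ determined by the past,
$$\mathbb E\big[\|L^g_j\mu\|\,\big|\,\text{past}\big]\le\|\mu\|,\qquad\mathbb E\big[\|N_jL^g_j\mu\|\,\big|\,\text{past}\big]\le\tfrac12\|\mu\|.\tag{15}$$
The second bound holds because $1/50+2k\|g-\bar g\|_\infty\le1/50+2k\vartheta\le1/2$.

The observer starts from $\nu=\lambda$ at the beginning of each epoch and follows
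$$\nu_{j+1}=N_jL^g_j\nu_j+\Phi_j=L^g_j\nu_j+\rho_j\Phi_j,\qquad\rho_j=1-(L^g_j\nu_j)(\mathcal X).\tag{16}$$
Its state is a signed measure of mass one, and (15) gives $\mathbb E_i\|\nu_j\|\le2$. Define its accumulated residual by
$$\mathcal E_i(g)=\mathbb E_i\sum_{j\in\text{epoch }i}|\rho_j|.$$

**Lemma 4.** For all $i$ and $g\in\mathcal G$,
$$\mathcal E_i(g)\le4+5\mathcal D_i(g).\tag{17}$$
Moreover,
$$\mathbb E_i\sum_{t=t_i}^{t_{i+1}-1}\ell_t(y(t))\le\underline V^{g_i}_{t_i}-\underline V^{g_i}_{t_{i+1}}+3S+(S+k)\,\mathcal E_i(g_i).\tag{18}$$

*Proof.* Let $\pi_j$ be the filter of $g$ at the start of window $j$, and let $\zeta_j=(q^g_j/q_j)(\mathbf y_j)$. Then $L^g_j\pi_j=\zeta_j\pi_{j+1}$, and the conditional mean of $|1-\zeta_j|$ is $\Delta_j(g)$. The error $e_j=\pi_j-\nu_j$ obeys
$$e_{j+1}=N_jL^g_je_j+(1-\zeta_j)(\pi_{j+1}-\Phi_j),\qquad\rho_j=1-\zeta_j+(L^g_je_j)(\mathcal X).$$
By (15), $\mathbb E_i\|e_{j+1}\|\le\frac12\mathbb E_i\|e_j\|+2\mathbb E_i\Delta_j(g)$. The initial error has norm at most $2$, so $\sum_j\mathbb E_i\|e_j\|\le4+4\mathcal D_i(g)$. This proves (17).

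Now take $g=g_i$. Let $\bar\ell_j\in[0,k]$ be the cost of window $j$, and let $a_j=\alpha^{\pi_j}_{jk}-\underline V^g_{jk}$. By Lemma 2, $0\le a_j\le S$. The applied controller is the one that defines $\alpha^{\pi_j}_{jk}$. Splitting its cost after one window gives, by linearity,
$$\langle\alpha^{\pi_j}_{jk},\nu_j\rangle=\mathbb E\big[\bar\ell_j\,(L^g_j\nu_j)(\mathcal X)+\langle\alpha^{\pi_{j+1}}_{(j+1)k},L^g_j\nu_j\rangle\,\big|\,\text{past}\big].$$
The mass of $L^g_j\nu_j$ has conditional mean one. Substituting (16), we obtain
$$\mathbb E_i\bar\ell_j=\underline V^g_{jk}-\underline V^g_{(j+1)k}+\mathbb E_i\Big[\langle a_j,\nu_j\rangle-\langle a_{j+1},\nu_{j+1}\rangle+\rho_j\big(\bar\ell_j+\langle a_{j+1},\Phi_j\rangle\big)\Big].$$
Sum over the epoch. The two boundary terms contribute at most $S+2S$, which gives (18). $\blacksquare$

The residual depends on the whole past of the epoch. Within a cell, however, it is described by few features of $g$. The expansion below is in the spirit of the width estimates for holomorphic maps in [17].

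**Lemma 5.** For each cell, there are
$$D\le2\,\xi^{-\frac{d+\delta}{2(s-\delta)}},$$
vectors $\Theta_g\in\mathbb R^D$, and seminorms $n_i$ on $\mathbb R^D$ determined at time $t_i$, such that $|\mathcal E_i(g)-n_i(\Theta_g)|\le8$ for all $i$ and all $g\in\mathcal G$ in the cell.

*Proof.* Unrolling (16) gives
$$\rho_j=1-\sum_{b\ge0}\big[L^g_j(N_{j-1}L^g_{j-1})\cdots(N_{j-b}L^g_{j-b})\Phi_{j-b-1}\big](\mathcal X).$$
The sum stops at the beginning of the epoch, where $\Phi$ is replaced by $\lambda$.

Each one-step operator is affine in $g$. Insert (13) at every step and expand. In each resulting term, every step uses either $\bar g$ or one polynomial $h_l$. A step that uses $h_l$ satisfies (4) with the additional factor $\|h_l\|_\infty$. Call the sum of the indices $l$ in a term its *order*.

Weight each term by $2^{(s-\delta)\cdot\text{order}}$. In a factor $NL^g$, the unperturbed term has norm at most $1/50$ in the sense of (15). The weighted norms of the other terms add up to at most $2((1+\vartheta)^k-1)\le1/4$. For the leading factor $L^g_j$, the weighted norms add up to at most $9/8$. Hence the weighted expected absolute values of all terms in $\rho_j$ sum to at most
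$$1+\tfrac98\sum_{b\ge0}2^{-b}\le4.$$
Define $\bar l$ by $2^{-(s-\delta)\bar l}=\sqrt\xi$. Deleting the terms of order above $\bar l$ changes $\rho_j$ by at most $4\sqrt\xi$ in mean absolute value.

A remaining term with indices $(l_1,\dots,l_a)$ is a linear function of $h_{l_1}\otimes\cdots\otimes h_{l_a}$. Its coefficients are integrable and do not depend on $g$. The tensor itself does not depend on the times at which the polynomials occur. Let $\Theta_g$ list these tensors, including the empty product. Its dimension is
$$\sum_{a\ge0}\ \sum_{l_1+\dots+l_a\le\bar l}2^{d(l_1+\dots+l_a)}\le2^{(d+\delta)\bar l}\sum_{a\ge0}\vartheta^a\le2\cdot2^{(d+\delta)\bar l}.$$
The truncated residual thus has the form $\chi_j^\top\Theta_g$. Set $n_i(\Theta)=\mathbb E_i\sum_{j\in\text{epoch }i}|\chi_j^\top\Theta|$. The error is at most $4B\sqrt\xi\le8$. $\blacksquare$

The last lemma is a variant of the $\ell_1$ pigeonhole lemma of [8]. We include a short proof.

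**Lemma 6.** Let $n_1,\dots,n_I$ be seminorms on $\mathbb R^D$, and let $A'>0$. Suppose that $n_{i'}(\Theta_i)\le A'$ for all $i,i'$, and that $\sum_{i'<i}n_{i'}(\Theta_i)\le A'$ for all $i$. Then
$$\sum_{i=1}^In_i(\Theta_i)\le24A'D\log(I+1).$$

*Proof.* Work in the span of the $\Theta_i$. Let $n_0$ be the norm whose unit ball is the convex hull of the points $\pm\Theta_i/A'$. Then $n_i\le n_0$. Put $Q_i=n_0+\dots+n_{i-1}$, so that $Q_i(\Theta_i)\le2A'$. Let $b_i\le1$ be the maximum of $n_i$ on $\{Q_i\le1\}$, attained at a point $e$.

Let $W_i=\int\exp(-Q_i)$, and consider the probability density $\exp(-Q_i)/W_i$. Translation by $e$ maps $\{n_i<b_i/2\}$ into its complement and retains at least the fraction $\exp(-1)$ of the density. Hence $n_i\ge b_i/2$ with probability at least $1/4$, and
$$W_{i+1}/W_i\le1-\tfrac14\big(1-\exp(-b_i/2)\big)\le\exp(-b_i/12).$$
Since $Q_{I+1}\le(I+1)n_0$, we have $W_{I+1}\ge(I+1)^{-D}W_1$. Thus $\sum_ib_i\le12D\log(I+1)$. The claim follows from $n_i(\Theta_i)\le2A'b_i$. $\blacksquare$

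Combining the lemmas gives the main result.

**Theorem 2.** Under Assumptions 1 and 2, for every $\epsilon>0$ there is $C$ such that, for every horizon $T$ and every cost (3), the controller (9) satisfies
$$\sup_{p\in\mathcal P}\mathrm{Reg}_T(\hat\kappa,p)\le C\,T^{\frac12+\frac d{s+d}+\epsilon}.$$

*Proof.* Work on the event of Lemma 3. Fix a cell, and consider the epochs $i$ for which $g_i$ lies in it. By (17) and Lemma 5,
$$n_{i'}(\Theta_{g_i})\le12+5\mathcal D_{i'}(g_i).$$
We have $\mathcal D_{i'}\le2B\le4A$, and there are at most $A+1$ epochs. By Lemma 3, the hypotheses of Lemma 6 hold with $A'=CA$. Summing over the cells gives
$$\sum_i\mathcal E_i(g_i)\le CDA\log T,$$
where $D$ denotes the dimension bound of Lemma 5.

Since $g^*\in\mathcal G_i$, the choice (9) gives
$$\sum_i\big(\underline V^{g_i}_{t_i}-\underline V^{g_i}_{t_{i+1}}\big)\le\sum_i\big(\underline V^{g^*}_{t_i}-\underline V^{g^*}_{t_{i+1}}\big)=\underline V^{g^*}_0.$$
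Outside the event, the conditional costs of the epochs add up to at most $T$. Summing (18) and taking expectations therefore yields
$$J_T(\hat\kappa,p)\le\underline V^{g^*}_0+CDA\log^2T.$$

It remains to bound $\underline V^{g^*}_0$. Apply the optimal controller of the true system, and replace the true dynamics by the model $g^*$ one step at a time, starting from time zero. The one-step laws differ by at most $13\xi$. By Lemma 2 for the true system, the current cost plus the cost-to-go lies in an interval of length $S+1$. Hence $\underline V^{g^*}_0$ exceeds the true optimal cost by at most $C\xi T\log T$.

Including the bounded errors from rounding and regularization, the regret is at most
$$CDA\log^2T\le C\,T\,\xi^{\frac12-\frac{d+\delta}{2(s-\delta)}}\log^2T.$$
As $\delta\to0$, the exponent of $T$ tends to $1-\frac{s-d}{2(s+d)}=\frac12+\frac d{s+d}$. A small enough $\delta$ completes the proof. $\blacksquare$

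The sensor and the forgetting time $k$ affect the number of cells and the other constants, but not the exponent. We now return to the tracking error, which is not measured directly.

**Theorem 3.** Suppose that Assumptions 1 and 2(a) hold, and that $y(t)=Hx(t)+w(t)$, where the $w(t)$ are independent with any known common density. For every $\epsilon>0$ there is $C$ such that, for every horizon $T$ and every reference trajectory in $\mathcal X$, some controller $\hat\kappa$ has regret
$$\sup_{p\in\mathcal P}\mathrm{Reg}_T(\hat\kappa,p)\le C\,T^{\frac12+\frac d{s+d}+\epsilon}$$
for the tracking cost (2). If $\mathcal P$ is bounded in $C^s$ for every $s$, the minimax regret is at most $T^{1/2+o(1)}$.

*Proof.* Assumption 2(b) follows from Theorem 1. Fix an integer $b>2/\epsilon$. Solving a Vandermonde system in the nodes $0^2,1^2,\dots,b^2$ gives numbers $a_l$ such that $\sum_{l=0}^ba_l\cos(l\omega)=\omega^2+O(\omega^{2b+2})$. With $\omega=T^{-1/(2b)}$,
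$$\omega^{-2}\sum_{l=0}^ba_l\cos(l\omega e)=e^2+O(1/T),\qquad|e|\le1.$$
Let $e$ be a coordinate of $H(x(t)-x_R(t))$, and let $w$ be the matching noise coordinate. Then $e+w$ is measured, and $\cos(l\omega e)$ is the conditional mean of
$$\operatorname{Re}\frac{\exp(\mathrm il\omega(e+w))}{\mathbb E\exp(\mathrm il\omega w)}.$$
For large $T$, the denominator has modulus at least $1/2$.

Thus, for every controller, (2) differs by at most $C$ from the expected sum of measurement costs bounded in absolute value by $CT^{1/b}$. Shift and rescale these costs to $[0,1]$, and apply Theorem 2 with $\epsilon/2$. The last assertion follows by taking $s$ large. $\blacksquare$

## IV. Illustrative Examples

The first example applies Theorem 3. The other two show its limits.

**Example 2 (inverted pendulum).** Let $x\in[-\pi,\pi]^2$ and $|u|\le\pi$, and consider
$$x_1^+=x_2,\qquad x_2^+=a(x)+b(x)(u+v)\pmod{2\pi}.$$
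The functions $a$ and $b\ge1$ are unknown, with prescribed bounds on their derivatives of each order. The noise $v$ has a smooth, compactly supported density $\varphi$ with $\varphi(0)>0$. The pendulum of [1], with its angle wrapped, corresponds to
$$a(x)=x_2+0.49\sin x_1+0.875(x_2-x_1),\qquad b=1.25.$$

After rescaling, Assumption 1 holds for every $s$ by Example 1. Every next angle is reached with $v=0$ by some admissible input, and the density there is at least $\varphi(0)/\max b$. Hence Assumption 2(a) holds with $\tau=2$.

Theorem 3 gives tracking regret at most $T^{1/2+o(1)}$ under Gaussian sensor noise of any known positive variance. This holds whether the full state or only $x_1$ is measured, with the corresponding choice of $H$ in (2). $\square$

**Example 3 (the exponent $1/2$ cannot be lowered).** Let $m=r=1$ and $x_R\equiv1/2$, and take the class
$$p_\theta(z|x,u)=1+\theta u\cos2\pi z,\qquad|\theta|\le1/2.$$
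It is controllable and bounded in every $C^s$. The expected next cost is $1/12+\theta u/(2\pi^2)$.

Take $\theta=\pm\theta_0$ with $\theta_0=(8T)^{-1/2}$. The relative entropy per step is at most $4\theta_0^2$, whatever the sensor. By Pinsker's inequality, the two trajectory laws are at distance at most one, so $|\mathbb E_+u(t)-\mathbb E_-u(t)|\le1$. The two regrets therefore add up to
$$\frac{\theta_0}{2\pi^2}\sum_{t=0}^{T-2}\big(2+\mathbb E_+u(t)-\mathbb E_-u(t)\big)\ge\frac{(T-1)\theta_0}{2\pi^2}.$$
Every controller has worst-case regret of order at least $\sqrt T$. $\square$

**Example 4 (randomness in the plant is needed).** Consider
$$x^+=2x+\theta+u\pmod1,\qquad y=x+w,\qquad w\sim\mathcal N(0,\sigma^2),$$
with $x(0)=1/2$, $x_R\equiv1/2$, and an unknown $\theta\in[0,1/8]$. If $\theta$ is known, the input $u=1/2-\theta$ has zero cost.

Draw $\theta$ uniformly, fix a controller, and put $Z=\sum_{t<T}(x(t)-1/2)^2$. Let $\mathbb P$ be the joint law of $\theta$ and the measurements. Let $\mathbb Q$ be the law obtained when the controller receives $1/2+w(t)$ instead. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}Z/(2\sigma^2)$.

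Under $\mathbb Q$ the inputs are independent of $\theta$, so we may condition on them. The variable $\zeta=x+\theta$ obeys $\zeta^+=2\zeta+u\pmod 1$. Suppose for a moment that $\zeta(0)$ is uniform on the circle. Given its later values, each $\zeta(t)$ is then uniform on two antipodal points, at least one of which forces $|x(t)-1/2|\ge1/8$. The actual density of $\zeta(0)$ is at most $8$, so
$$\mathbb E_{\mathbb Q}e^{-Z}\le8\Big(\frac{1+e^{-1/64}}2\Big)^T.$$
The Donsker–Varadhan inequality gives $\big(1+\frac1{2\sigma^2}\big)\mathbb E_{\mathbb P}Z\ge-\log\mathbb E_{\mathbb Q}e^{-Z}$. Hence every controller has worst-case regret linear in $T$. $\square$

## V. Conclusion

We considered smooth, controllable, and detectable stochastic plants in Brunovsky form on a compact box, observed through a known sensor. For these plants, optimal output feedback can be learned along one trajectory with a regret exponent that does not depend on the sensor and tends to $1/2$ as smoothness grows. Additive state noise with a density always gives detectability, so the logarithmic rates of identification under Gaussian noise do not carry over to tracking.

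The constants come from compactness arguments and may be very large, and the controller solves exact planning problems. Efficient implementations, unknown sensor laws, and the optimal exponent at finite smoothness are not settled here.
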